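# Mean Field Q-Learning in Logarithmic Time on Networks of Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2018) state that mean field $Q$-learning converges to the Nash $Q$-value if every stage game met in training has a global optimum or a saddle point. They give no rate. We remove this assumption, allow every agent its own rewards, and bound the learning time by the spectrum of the interaction graph. The main change is that an agent responds to a *forecast* of its neighbors' mean action, built from its past forecast errors. Agents observe only the state, their own action and reward, and the local mean action. After $O(T^8\log N)$ steps, the expected average Nash gap of the $N$ agents is $O(\rho_T+N^{-1/2})$, where $\rho_T$ is the root mean square of the $T$ largest singular values of the neighbor-averaging matrix. At fixed accuracy, $O(\log N)$ steps therefore suffice on every dense graph and on sparse graphs that expand well enough. We prove that the logarithm is necessary. In the limit, the policies converge almost surely to an exact Nash equilibrium.

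## 1. Introduction

Mean field reinforcement learning replaces the joint action of a large population by the mean action of each agent's neighbors. This makes the $Q$-function small, but it does not explain why learning should be fast. Different agents see different mean actions, so an equilibrium is still a fixed point in a space whose dimension grows with the population.

The convergence theorem for the MF-$Q$ algorithm of Yang et al. (2018) leaves this question open. It is asymptotic, its argument uses homogeneous agents, and it inherits the stage game assumption of Nash $Q$-learning (Hu & Wellman, 2003). Later finite-time guarantees for large populations typically restrict the payoffs through contraction, monotonicity or a potential.

In this paper, we show that the spectrum of the network can take the place of such restrictions. We keep the pairwise form of the rewards and allow an arbitrary transition kernel. The inner loop of MF-$Q$ is replaced by an online regression of the mean action on the joint strategy. Its error is controlled by the singular values of the graph, whatever the payoffs are. The equilibrium problem then reduces to a small one, which the agents solve by polling a number of their members that does not depend on $N$. Two lower bounds complement the resulting guarantee.

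Our theorem concerns a modified algorithm, in which all agents follow a common protocol and sometimes use their actions as signals. Every such step is counted in the learning time. Local computation is not counted.

## 2. Preliminary

### 2.1. Stochastic Game

There are $N\ge2$ agents on a connected undirected graph $G$, a finite state space $\mathcal S$, and a discount factor $\gamma\in[0,1)$. Each agent has $D\ge2$ actions, identified with the vertices of the simplex $\Delta\subset\mathbb R^D$. Agent $j$ has the neighborhood $\mathcal N(j)$, of size $N^j$, and $d=\min_jN^j$.

Let $P_{jk}=1/N^j$ for $k\in\mathcal N(j)$, and $P_{jk}=0$ otherwise. For a profile $x=(x^k)$ we write $(Px)^j=\sum_kP_{jk}x^k$, so the mean action is $\bar a^j=(P\mathbf a)^j$. The Euclidean norm is $|\cdot|$.

Given $(s,\mathbf a)$, the rewards and the next state are drawn from a fixed law. The next state has distribution $p(\cdot|s,\mathbf a)$. Agent $j$'s reward lies in $[0,1]$ and has mean $r^j(s,\mathbf a)$. By private randomized rounding, we may take rewards to be binary.

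Agent $j$ observes $s$, $a^j$, $\bar a^j$ and its own reward. It knows $N,\mathcal S,D,\gamma$ and the time, and has private randomness. It has no name and does not know $G$.

For a stationary joint policy $\pi$, let $v^j_\pi$ be the discounted value and let $Q^j_\pi(s,\mathbf a)=r^j(s,\mathbf a)+\gamma\sum_{s'}p(s'|s,\mathbf a)v^j_\pi(s')$. The *Nash gap* of agent $j$ is
$$g^j(\pi)=\max_s\max_{\tilde\pi^j}\big[v^j_{\tilde\pi^j,\pi^{-j}}(s)-v^j_\pi(s)\big].$$
A Nash equilibrium is a policy $\pi_*$ at which all gaps vanish. One always exists (Fink, 1964), and $Q_{\pi_*}$ is its *Nash $Q$-value*.

### 2.2. Mean Field $Q$-learning

MF-$Q$ uses the update
$$Q^j(s,a^j,\bar a^j)\leftarrow(1-\alpha)Q^j(s,a^j,\bar a^j)+\alpha\,[r^j+\gamma v^j(s')].\tag{1}$$
Its inner loop alternates between computing mean actions and taking Boltzmann responses to them.

Theorem 1 of Yang et al. asserts convergence to the Nash $Q$-value under the usual step size conditions and three assumptions. The first is infinite visitation with bounded rewards. The second is that policies become greedy in the limit. The third is that every stage game met in training has an equilibrium that is a global optimum or a saddle point. Their inner loop is analyzed as a contraction, which requires a high temperature. We use none of their results.

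## 3. Mean Field MARL with Forecasts

We take the pairwise factorization of Yang et al. for the rewards:
$$r^j(s,\mathbf a)=\frac1{N^j}\sum_{k\in\mathcal N(j)}r^j(s,a^j,a^k)=\langle a^j,R^j_s\bar a^j\rangle,\qquad R^j_s\in[0,1]^{D\times D}.\tag{2}$$
The matrices of different agents may be unrelated.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $P$, padded with zeros, and put
$$\rho_T^2=\frac1T\sum_{i\le T}\sigma_i^2 .$$
Since $P\mathbf 1=\mathbf 1$ and $\sum_i\sigma_i^2=\sum_j1/N^j$,
$$\frac1T\le\rho_T^2\le\frac N{dT}.\tag{3}$$

### 3.1. Mean Field Approximation

We replace the Boltzmann response to a payoff vector $u$ by the log-barrier response
$$B(u)=\arg\max_{x\in\Delta}\Big\{\langle u,x\rangle+\tau\sum_a\log x(a)\Big\}.$$
The objective is $\tau$-strongly concave, so $B$ is $1/\tau$-Lipschitz. At $x=B(u)$, the quantity $u(a)+\tau/x(a)$ does not depend on $a$. Averaging it under $x$ gives
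$$u(a)-\langle u,x\rangle=D\tau-\tau/x(a).\tag{4}$$

Fix a state $s$, and let $\hat R^j_s$ be agent $j$'s estimate of $R^j_s$. The inner loop has $T$ rounds. Before round $i$, agent $j$ holds its earlier strategies $x^j_l$ and forecast errors $e^j_l$, for $l<i$.

Let $\mathcal K_i$ be the cube of lists $\Theta=(\Theta_l)_{l<i}$ with $\Theta_l\in[0,1]^{D\times D}$. For $\Theta\in\mathcal K_i$, define the raw forecast, the forecast and the strategy
$$z^j(\Theta)=\sum_{l<i}\Theta_le^j_l,\qquad f^j(\Theta)=\mathrm{Proj}_\Delta\, z^j(\Theta),\qquad x^j(\Theta)=B\big(\hat R^j_sf^j(\Theta)\big),\tag{5}$$
where the projection is Euclidean. The agents agree on an approximate fixed point $\Theta$ of the map
$$\Psi(\Theta)=\frac1N\sum_k\Psi^k(\Theta),\qquad \Psi^k(\Theta)=\big(x^k(\Theta)(x^k_l)^\top\big)_{l<i}.\tag{6}$$
Write $z^j_i,f^j_i,x^j_i$ for the values of (5) at this point. The agents play $x_i$. Agent $j$ measures its average mean action $y^j_i\in\Delta$ and stores $e^j_i=y^j_i-f^j_i$.

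To interpret this rule, define
$$\hat P_i(j,k)=\frac1N\sum_{l<i}\langle e^j_l,x^k_l\rangle .$$
Then
$$z^j_i-(\hat P_ix_i)^j=\sum_{l<i}\big(\Theta_l-\Psi_l(\Theta)\big)e^j_l.\tag{7}$$
At a fixed point, the agents thus play a smoothed equilibrium of a surrogate network $\hat P_i$. No agent ever stores this matrix.

### 3.2. Implementation

The algorithm runs in epochs indexed by $T=2,4,8,\dots$, with parameters
$$\tau=\max\{T^{-1/2},N^{-1/2}\},\qquad n=T\lceil\log_2(NT)\rceil,$$
$$m=4D^2T^4\log_2T,\qquad \Lambda=T(2\lfloor\log_2N\rfloor+3).$$
It uses three primitives.

**Probes.** In a probe $(s,x)$, the agents play for $n$ steps. They use the mixed profile $x$ at state $s$ and uniform actions at all other states.

**Minima.** Suppose some agents hold a flag. For $\Lambda$ steps, flagged agents play action 2 and the others play action 1. An agent becomes flagged when its mean action puts weight on action 2. If $\operatorname{diam}G\le\Lambda$, everyone learns whether any flag was present.

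Repeating this once per bit reveals the lexicographic minimum of the agents' binary strings. At each position, the remaining contenders with bit 0 raise a flag. If there is a flag, the contenders with bit 1 withdraw.

**Polls.** Let $K=T^7$. Each agent draws $\ell^j$ uniformly from $\{1,\dots,NK\}$ and prefixes its record with $\min\{\ell^j,K^2+1\}$. The agents then compute the minimum string. A malformed result is replaced by a default record.

Epoch $T$ has four steps.

1. **Explore.** Play uniformly for $n$ steps and apply (1). Here $v^j$ is the previous epoch's value estimate, initially zero, and $\alpha$ is the reciprocal of the number of updates of the entry, including the current one.

2. **Choose a policy $\pi_T$.** If $T<D^{4N}$, proceed as follows.

   - For each state $s$ and action $b$, run a probe in which everyone plays $q_b=(b+\mathbf 1/D)/2$ at $s$. Averaging its rewards for each of its own actions, agent $j$ estimates $R^j_sq_b$. It obtains $\hat R^j_s$ from the identity $b=2q_b-\frac1D\sum_cq_c$, clipping entries to $[0,1]$.
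   - For each $s$, run the inner loop. In round $i$, conduct $m$ fresh polls. The record of agent $k$ is $\hat R^k_s$ and $(x^k_l,e^k_l)_{l<i}$, rounded toward zero to multiples of $T^{-3}$. Let $\hat\Psi$ be the average of the maps $\Psi^k$ computed from the polled records. It maps $\mathcal K_i$ continuously into itself, so it has a fixed point. All agents select one by the same rule. They measure $y_i$ by playing $x_i$ for $n$ steps, whatever the actual state is.
   - In a last poll, each record is a fresh uniform element of $\{1,\dots,T\}$. Call the result $i^*$. Let $\pi^j_T(s)$ be the strategy $x^j_{i^*}$ from the loop for $s$.

   If $T\ge D^{4N}$, there is time to sample every joint action, and the agents use the exhaustive rule of Appendix B instead.

3. **Evaluate.** Run the probe $(s,\pi_T(s))$ for each $s$. Let $v^j_T$ be the discounted value of the Markov chain whose rewards and transitions at each $s$ are the empirical ones from that probe.

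4. **Play** $\pi_T$ until the epoch has lasted $c_0T^8\lceil\log_2N\rceil$ steps.

Estimates without data take arbitrary valid values. A polled string has $O(T\log T)$ bits, so Steps 1–3 take $O(T^7\log^2T\log N)$ steps. Hence $c_0$ can be chosen to depend only on $|\mathcal S|$ and $D$, and the fraction of time spent outside Step 4 tends to zero.

### 3.3. Proof of Convergence

**Assumption 1.** Under uniformly random play, the expected time to reach any state from any other is at most $H$.

**Assumption 2.** The rewards have the pairwise form (2).

If every state is visited infinitely often, as Yang et al. assume, then the chain under uniform play is irreducible. Assumption 1 then holds for some finite $H$, which the agents need not know.

Throughout, $C$ denotes constants that depend only on $|\mathcal S|,D,\gamma$ and $H$. In particular, they do not depend on $N$, the graph or its degrees.

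The proof rests on three lemmas and a proposition. The first lemma shows that signals reach everyone whenever our bound is nontrivial.

**Lemma 1.** *If $\rho_T^2<1/2$, then $\operatorname{diam}G\le\Lambda$.*

*Proof.* Let $h=\lfloor\log_2N\rfloor$. If the diameter exceeds $\Lambda$, a shortest path contains $T$ vertices at pairwise distance at least $2h+3$. Around each of them, some ball of radius $i+1\le h+1$ is at most twice as large as the ball of radius $i$, because $2^{h+1}>N$.

Let $\phi$ be the indicator of the larger ball, scaled to unit norm. Then $P\phi=\phi$ on the smaller ball, so $|P\phi|^2\ge1/2$. The $T$ vectors $\phi$ have disjoint supports. By Ky Fan's maximum principle, $T/2\le\sum_\phi|P\phi|^2\le T\rho_T^2$, a contradiction. ∎

**Lemma 2.** *Under Assumption 1, $\max_j\|v^j_T-v^j_{\pi_T}\|_\infty\le CT^{-1/2}$ with probability at least $1-C/T$.*

*Suppose also that Assumption 2 holds, $T<D^{4N}$ and $\operatorname{diam}G\le\Lambda$. Then, with probability at least $1-C/T$, all agents, states and rounds satisfy*
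$$\max\big\{\|\hat R^j_s-R^j_s\|_{\max},\ |y^j_i-(Px_i)^j|,\ |z^j_i-(\hat P_ix_i)^j|\big\}\le\zeta:=CT^{-1/2}.\tag{8}$$
*Moreover, except with probability $C/T$, the index $i^*$ equals a uniform variable that is independent of the inner loops.*

The proof is in Appendix A.

The next lemma shows that most agents can ignore their effect on the next state, even if the kernel is not smooth. Let $\iota$ be the largest change in $p(\cdot|s,\mathbf a)$, in total variation, that one agent can cause.

**Lemma 3.** *Let $\pi^j(s)=B(\hat u^j_s)$ for all $j$ and $s$. Let $u^j_s(a)$ be the expected reward of action $a$ against $\pi^{-j}(s)$, and let $\delta^j=\max_s\|u^j_s-\hat u^j_s\|_\infty$. There are $w^j\ge0$ with $\sum_jw^j\le|\mathcal S|$ such that*
$$g^j(\pi)\le C\big(\tau+\delta^j+\min\{w^j/\tau,\ \iota\}\big).$$

*Proof.* For $\mathbf a\sim\pi(s)$, put
$$\varphi^j_{s,s'}(a)=\mathbb E[p(s'|s,\mathbf a)\mid a^j=a]-\mathbb E\,p(s'|s,\mathbf a).$$
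The actions are independent, so the variables $\varphi^j_{s,s'}(a^j)$ are projections of $p(s'|s,\mathbf a)$ onto mutually orthogonal subspaces. Therefore
$$\sum_j\mathbb E\,\varphi^j_{s,s'}(a^j)^2\le\mathbb E\,p(s'|s,\mathbf a)^2\le\mathbb E\,p(s'|s,\mathbf a).$$
Thus $w^j=\sum_{s,s'}\mathbb E\,\varphi^j_{s,s'}(a^j)^2$ satisfies $\sum_jw^j\le|\mathcal S|$.

Fix $j,s,a$. Write $x=\pi^j(s)$ and $I=\gamma\sum_{s'}\varphi^j_{s,s'}(a)v^j_\pi(s')$. Then $|I|\le\iota/(1-\gamma)$, and Cauchy–Schwarz gives $x(a)I^2\le|\mathcal S|w^j/(1-\gamma)^2$. By (4), the gain from playing $a$ once at $s$ and then following $\pi^j$ is
$$u^j_s(a)-\langle u^j_s,x\rangle+I\le D\tau+2\delta^j+|I|-\frac\tau{x(a)}\le D\tau+2\delta^j+\min\Big\{\frac{x(a)I^2}{4\tau},|I|\Big\}.$$
The gap $g^j(\pi)$ is at most the largest such gain divided by $1-\gamma$. ∎

The following proposition replaces the contraction argument for the inner loop. It uses no property of the payoffs.

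**Proposition 1.** *If (8) holds, then the inner loop of each state satisfies*
$$\frac1{NT}\sum_{j}\sum_{i\le T}|e^j_i|^2\le10\rho_T^2+32\zeta^2 .$$

*Proof.* Let $L$ be the singular value decomposition of $P$ truncated to its first $T$ terms. Then $\sum_{j,k}L_{jk}^2=T\rho_T^2$ and $\|P-L\|_{\rm op}=\sigma_{T+1}\le\rho_T$. Consider the potential
$$\Phi_i=\sum_{j,k}\big(\hat P_i(j,k)-L_{jk}\big)^2,\qquad\Phi_1=T\rho_T^2 .$$
We have $\hat P_{i+1}(j,k)-\hat P_i(j,k)=\langle e^j_i,x^k_i\rangle/N$ and $|x^k_i|\le1$. Expanding the square gives
$$\Phi_{i+1}-\Phi_i\le\frac1N\sum_j\Big[2\big\langle e^j_i,((\hat P_i-L)x_i)^j\big\rangle+|e^j_i|^2\Big].$$

By (8), $((\hat P_i-L)x_i)^j=z^j_i-y^j_i+\xi^j$, where $|\xi^j|\le2\zeta+|((P-L)x_i)^j|$. Since $\sum_k|x_i^k|^2\le N$,
$$\frac1N\sum_j|\xi^j|^2\le8\zeta^2+2\rho_T^2 .$$
The point $f^j_i$ is the projection of $z^j_i$ onto $\Delta$, and $y^j_i\in\Delta$. Hence
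$$\langle e^j_i,z^j_i-y^j_i\rangle=\langle y^j_i-f^j_i,z^j_i-f^j_i\rangle-|e^j_i|^2\le-|e^j_i|^2 .$$
The bracket is therefore at most $-|e^j_i|^2+2|e^j_i||\xi^j|\le-\frac12|e^j_i|^2+2|\xi^j|^2$. It follows that
$$\Phi_{i+1}-\Phi_i\le-\frac1{2N}\sum_j|e^j_i|^2+16\zeta^2+4\rho_T^2 .$$
Sum over $i\le T$ and use $\Phi_{T+1}\ge0$. ∎

**Theorem 1.** *Let $G$ be any connected graph, and let Assumption 1 hold. Epoch $T$ ends within $CT^8\log N$ steps of the start of learning.*

*(a) Under Assumption 2, every epoch satisfies*
$$\mathbb E\,\frac1N\sum_j\Big[g^j(\pi_T)+\|v^j_T-v^j_{\pi_T}\|_\infty\Big]\le C\big(\rho_T+N^{-1/2}\big).$$

*(b) With or without Assumption 2, almost surely $\pi_T$ converges to a Nash equilibrium $\pi_*$, and $v^j_T\to v^j_{\pi_*}$. Each entry $Q^j(s,a^j,\bar a^j)$ computed by (1) converges to the average of $Q^j_{\pi_*}(s,\mathbf a)$ over the joint actions consistent with $(a^j,\bar a^j)$. In particular, the limit is the Nash $Q$-value whenever that value has mean field form.*

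*Proof.* Appendix B proves (b), and also proves (a) for $T\ge D^{4N}$. Let $T<D^{4N}$.

The left side of (a) is at most $2/(1-\gamma)$, so we may assume $\rho_T^2<1/2$. Lemmas 1 and 2 then apply. Their exceptional events contribute $C/T$, and the value error contributes $CT^{-1/2}$.

Agent $j$ responds at $s$ to the vector $\hat R^j_sf^j_{i^*}$, while its true payoff vector is $R^j_s(Px_{i^*})^j$. On the event (8),
$$\delta^j\le C\Big(\zeta+\sum_s|e^j_{i^*}(s)|\Big),$$
where $e^j_i(s)$ is the error in the loop for $s$. By the last claim of Lemma 2, Proposition 1 and Cauchy–Schwarz,
$$\mathbb E\,\frac1N\sum_j\delta^j\le C(\rho_T+T^{-1/2}).$$
Lemma 3 now bounds the expected average gap by $C\big(\rho_T+T^{-1/2}+\tau+1/(\tau N)\big)$. Finally, $N^{-1/2}\le\tau\le T^{-1/2}+N^{-1/2}$, and $T^{-1/2}\le\rho_T$ by (3). ∎

When neighborhoods are large, one more response protects all agents at once.

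**Corollary 1.** *Fix $\varepsilon\in(0,1]$. Modify the choice of $\pi_T$ for $T<D^{4N}$, so that an agent with $|e^j_{i^*}(s)|>\varepsilon$ uses $B(\hat R^j_sy^j_{i^*})$ at $s$. Under Assumptions 1 and 2, for every $T\ge(N/d)^2\varepsilon^{-3}$,*
$$\mathbb E\max_jg^j(\pi_T)\le C\big(\varepsilon+N^{-1/2}+\iota\big).$$

*Proof.* Appendix B covers $T\ge D^{4N}$. If $\rho_T^2\ge1/2$, then $\varepsilon^3\ge1/2$ by (3), and the claim is trivial.

Otherwise, let $W_s$ be the set of agents that switch at $s$. Lemma 2, Proposition 1, Markov's inequality and (3) give
$$\mathbb E|W_s|/d\le C(N/d)^2/(T\varepsilon^2)\le C\varepsilon .$$
On (8), every agent now responds to a vector within $\varepsilon+\zeta$ of $(Px_{i^*})^j$. The switches move this expected mean action by at most $\sqrt2|W_s|/d$. Hence $\max_j\delta^j\le C(\varepsilon+\zeta+\sum_s|W_s|/d)$. Apply Lemma 3 with the bound $\iota$, noting that $T^{-1/2}\le\varepsilon$. ∎

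If the kernel is a Lipschitz function of the population's mean action, then $\iota=O(1/N)$.

## 4. Related Work

The stage game assumption of Hu & Wellman (2003) persists in extensions to several types of agents (Subramanian et al., 2020) and to mean field type games (Shao et al., 2024). Random search avoids it in generic normal-form games (Germano & Lugosi, 2007) and symmetric stochastic games (Yongacoglu et al., 2023), but without time bounds that scale to large populations.

Scalable guarantees are known under contraction (Guo et al., 2019; Yardim et al., 2023), for monotone graphon games (Zhang et al., 2023), and for networked Markov potential games (Zhou et al., 2023). These works allow a private state for each agent, which we do not, and several have a much better dependence on the accuracy. Theorem 1 needs none of their payoff conditions.

The closest use of the spectrum that we know is by Yau (2021). He uses low threshold rank in a centralized algorithm for approximate equilibria of random graphical games. We know of no earlier logarithmic learning time for arbitrary heterogeneous pairwise rewards on unknown dense or expanding networks. That bound, in Theorem 1(a) and Corollary 1, is our main contribution. Part (b) is a plug-in argument, included to retain the limit asserted by Yang et al.

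Several of our tools are borrowed.

- The update of $\hat P_i$ is a secant update in the style of Broyden (1965), analyzed as in online least squares (Cesa-Bianchi et al., 1996).
- Sampling and low-rank approximation of dense instances go back to Arora et al. (1995) and Frieze & Kannan (1999).
- Kakade & Foster (2004) reach Nash equilibria through public forecasts chosen as fixed points.
- Lemma 3 combines the principle that few agents are pivotal (Fudenberg et al., 1998; Al-Najjar & Smorodinsky, 2000) with inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020).
- Our signals simulate a beeping network (Cornejo & Kuhn, 2010).

Among locality lower bounds, Hirvonen et al. (2021) treat pure equilibria of graphical games. Hutchcroft et al. (2026) show that efficient local coordination fails on non-amenable graphs. Proposition 2 below also rests on the conflict between local information and expansion, but it excludes all approximate mixed equilibria, efficient or not.

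## 5. Examples and Lower Bounds

We examine two families of networks. The lower bounds hold for arbitrary learning rules with the observations and private randomness of Section 2.1, even if each agent knows $G$ and its own position.

Both use single-state games with independent Bernoulli rewards. By induction on $t$, an agent's output after $t$ steps depends only on the reward functions, reward noise and private randomness of agents within distance $t$.

### 5.1. Sparse Expanders

On a regular graph, $\rho_T^2\le r/T+\sigma_{r+1}^2$ for every $r$. This covers networks made of a few communities that each expand well. It does not help on nearest-neighbor lattices, where our time bound is only polynomial in $N$.

For fixed $d\ge3$, a random $d$-regular graph has $\sigma_2\le3/\sqrt d$ with probability tending to one (Friedman, 2008). Taking $T$ of order $d$ gives error $O(d^{-1/2})$ in $O(d^8\log N)$ steps. For large fixed $d$, the next result shows that this dependence on $N$ is optimal.

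**Proposition 2.** *Let $G$ be $d$-regular with $\sigma_2\le1/2$, let $D=2049$, and suppose $(d+1)^{2t}\le N/1024$. For any learning rule, there is a game with identical pairwise rewards in which the expected average Nash gap after $t$ steps is at least $2^{-24}$.*

*Proof.* Let $\eta=1/256$, and identify the actions with the grid of mesh $\eta/4$ in $[-1,1]$. For $\theta\in[-2,2]$, use the pairwise reward
$$r(a,a')=\tfrac14\Big[2-\tfrac12a^2+a\big((1+\eta)a'+\eta\theta\big)\Big]\in[0,1].$$
Let $z^j$ be the mean of agent $j$'s output strategy. Write $\mathrm{av}$ for the average over $j$ and the randomness of learning, and $\|\cdot\|$ for the corresponding $L^2$ norm.

The function $\mu(\theta)=\mathrm{av}(z)$ is continuous, since $\theta$ enters only through $Nt$ Bernoulli rewards. By symmetry, assume $\mu(0)\le0$. Then some $\theta\in[0,2]$ satisfies
$$\mu\le\tfrac12,\qquad\mu+\theta\ge\tfrac12 .$$
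Indeed, take $\theta=2$ if $\mu(2)\le1/2$, and otherwise solve $\mu(\theta)=1/2$. Fix this $\theta$.

Put $y=Pz$ and $f=(1+\eta)y+\eta\theta$, and let $c$ be $f$ clipped to $[-1,1]$. We claim that $\|z-c\|\ge\eta/4$.

Suppose not. Since $|c-y|\le3\eta$, we have $\|(I-P)z\|\le4\eta$. With $\bar z=\frac1N\sum_jz^j$, the spectral gap gives $\|z-\bar z\|\le8\eta=1/32$. Outputs at distance more than $2t$ are independent, so $\operatorname{Var}\bar z\le(d+1)^{2t}/N\le1/1024$. Therefore
$$\|y-\mu\|\le\|z-\mu\|\le1/16 .$$
The event $f^j>1$ implies $y^j-\mu>1/4$, so its average probability is at most $1/16$. Since $c\ge f-3\eta\mathbf 1\{f>1\}$,
$$\|z-c\|\ge\mathrm{av}(c)-\mu\ge\eta(\mu+\theta)-3\eta/16\ge5\eta/16 .$$
This contradiction proves the claim.

Let $q(a)=af^j-a^2/2$. By concavity, agent $j$ earns at most $(2+q(z^j))/4$. The point $c^j$ maximizes $q$ on $[-1,1]$, so $q(c^j)-q(z^j)\ge(c^j-z^j)^2/2$. Some grid point attains at least $q(c^j)-\eta^2/128$. The expected average gap is thus at least $\frac14(\eta^2/32-\eta^2/128)\ge2^{-24}$. ∎

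### 5.2. Dense Networks

Suppose $d\ge N/\kappa$. By (3) and Theorem 1, the expected average gap is $O(\varepsilon+N^{-1/2})$ after $O((\kappa/\varepsilon^2)^8\log N)$ steps, with no further condition on the connected graph. Corollary 1 controls the largest gap in time $\mathrm{poly}(\kappa/\varepsilon)\log N$. For the largest gap, a polynomial dependence on $\kappa$ is necessary.

**Proposition 3.** *For all integers $d\ge1$ and $\kappa\ge2$, there is a graph with $N=\kappa d$ and minimum degree $d$, and there are two pairwise games on it with $D=6$, with the following property. For any learning rule and any $t<\kappa-1$, in one of the games $\max_jg^j>1/200$ with probability at least $1/2$ after $t$ steps.*

*Proof.* Take layers $1,\dots,\kappa$ of size $d$, and join consecutive layers completely. An action is a color in $\mathbb Z_3$ together with a bit.

An agent in layer $i$ earns $1/2$ for choosing color $i \bmod 3$. In layer 1, it earns a further $1/4$ for choosing the bit $b^*$, which distinguishes the two games. In layer $i>1$, it earns a further $1/4$ times the fraction of its neighbors that have color $i-1$ and the same bit as itself.

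Suppose all gaps are at most $1/200$. Then every agent picks a wrong color with probability at most $0.01$. We show by induction on the layer that every agent picks both its own color and $b^*$ with probability at least $0.9$.

In layer 1, a wrong bit has probability at most $0.02$. In layer $i>1$, at least half of the neighbors lie in layer $i-1$. The advantage of $b^*$ is therefore at least $\frac14(0.4-0.005)>0.09$, and a wrong bit has probability below $0.06$. This completes the induction.

For $t<\kappa-1$, however, the output of an agent in layer $\kappa$ has the same law in both games. In one of them it fails this condition with probability at least $1/2$. ∎

## 6. Conclusions

Responding to a forecast of the mean action yields convergence without stage game assumptions or homogeneity. At fixed accuracy, the learning time is logarithmic in the population whenever the network has bounded effective rank, meaning that $\rho_T$ is small for some bounded $T$. The logarithm cannot be removed. We have not optimized the exponent of $T$, and we do not claim that the local fixed point problems can be solved in polynomial time.

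## A. Proof of Lemma 2

**Accuracy of a probe.** Condition on the history before a probe $(s,x)$. Let $A$ be a set of joint actions with probability at least $\nu$ under $x$. Consider a $[0,1]$-valued function of a step's outcome, averaged over the steps with state $s$ and joint action in $A$. We claim that
$$\Pr\big(|\text{average}-\text{conditional mean}|>C(\nu T)^{-1/2}\big)\le(NT)^{-2}.\tag{9}$$

Put $h=\lceil2H\rceil+1$, $\ell=\lceil\log_2(NT)\rceil$ and $C^2=200h$. We may assume $\nu T>C^2$, as otherwise the claim is trivial.

By Markov's inequality, each block of $h$ steps contains a relevant step with conditional probability at least $\nu/2$. There are at least $n/(2h)$ blocks. By Chernoff's bound, there are at least $\nu n/(8h)$ relevant steps, except with probability $e^{-\nu n/(32h)}\le e^{-6\ell}$.

The outcomes at successive relevant steps can be realized as an i.i.d. sequence. Hoeffding's inequality, with a union bound over their number, adds a failure probability of at most $2ne^{-50\ell}$. Since $n\le(NT)^2$, this proves (9).

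**Values, rewards and mean actions.** Suppose two Markov reward processes with rewards in $[0,1]$ have rewards within $\epsilon$ and transition rows within $\epsilon$ in $\ell_1$. Subtracting their Bellman equations gives
$$\|v-v'\|_\infty\le\epsilon/(1-\gamma)^2.\tag{10}$$
Apply (9) to the $O(N)$ statistics used for $v^j_T$, with $\nu=1$, and for $\hat R^j_s$, with $\nu=1/(2D)$. Together with (10), this gives the bounds on both.

Conditionally on $x_i$, the vector $y^j_i$ is an average of $n$ i.i.d. points of $\Delta$ with mean $(Px_i)^j$. Each coordinate errs by more than $2T^{-1/2}$ with probability at most $2(NT)^{-8}$. A union bound gives the second estimate in (8).

**Polls.** Call the agent with the smallest $\ell^j$ the *ideal winner*, with ties broken uniformly. Ideal winners are uniform and independent of each other and of the records.

A tie for the minimum has probability at most $\sum_j\Pr(\ell^j=\min_{k\ne j}\ell^k)=1/K$. The minimum exceeds $K^2$ with probability at most $e^{-K}$. Outside these events, all agents receive the ideal winner's record. There are $|\mathcal S|Tm+1\le CT^6$ polls, so all of them succeed with probability at least $1-C/T$. This proves the claim about $i^*$.

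Fix a round and condition on the past. In the maximum norm, $z^k$ is $CT$-Lipschitz in $\Theta$ and in the stored errors. The projection is nonexpansive, and $B$ is $\sqrt T$-Lipschitz. Hence $\Psi^k$ is $CT^{3/2}$-Lipschitz in both $\Theta$ and the record.

The grid of mesh $T^{-3}$ in $\mathcal K_i$ has at most $T^{4TD^2}$ points. By Hoeffding's inequality, the average of the unrounded maps $\Psi^k$ over the ideal winners is within $T^{-3/2}$ of $\Psi$ at all grid points and in all coordinates, except with probability
$$2TD^2\,T^{4TD^2}e^{-2mT^{-3}}\le T^{-2}.$$
Rounding the records and leaving the grid each cost at most $CT^{-3/2}$. Thus $\sup_\Theta\|\hat\Psi(\Theta)-\Psi(\Theta)\|_{\max}\le CT^{-3/2}$.

At a fixed point of $\hat\Psi$, identity (7) and $|e^j_l|\le\sqrt2$ give the third estimate in (8). A union bound over the $|\mathcal S|T$ rounds finishes the proof. ∎

## B. The Exhaustive Rule and the Proof of Theorem 1(b)

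**The rule.** Let $T\ge D^{4N}$. Then $\Lambda\ge N$, so minima are computed correctly. Let $\Pi_T$ be the set of stationary joint policies whose probabilities are multiples of $1/T$.

Each agent draws a uniform label from $\{1,\dots,T^2\}$. Its record contains the label, its actions and rewards from Step 1, and its previous policy rounded to this grid. The labels are distinct except with probability $N^2/T^2\le1/T$.

The agents compute $N$ successive minima, each winner withdrawing afterwards. This takes $O(N\Lambda n)$ steps, which is within the budget of Section 3.2. Everyone then holds all the records and forms the same empirical game on joint actions.

Write $g=\max_jg^j$, and let $\hat g$ be the same function for the empirical game. Among the policies in $\Pi_T$ with $\hat g\le T^{-1/4}$, the agents choose one nearest to the reported previous policy in the maximum norm. Ties are broken by a fixed rule in the order of the labels. If no policy qualifies or the labels collide, they use a default policy.

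**The error in one epoch.** Step 1 is a probe for every state, and each joint action has probability $D^{-N}\ge T^{-1/4}$. Apply (9) to the $|\mathcal S|D^N(N+|\mathcal S|)$ entries of the model. Together with (10), this gives
$$\sup_\pi|\hat g(\pi)-g(\pi)|\le CT^{-3/8}$$
with probability at least $1-C/T$.

Every equilibrium is within $1/T$ of a point of $\Pi_T$. By (10), that point has $g\le CN/T\le CT^{-3/4}$. Hence, once $T$ exceeds a constant independent of $N$, the following holds with probability at least $1-C/T$: every such point qualifies, and
$$g(\pi_T)\le2T^{-1/4}\le2N^{-1/2}.\tag{11}$$
Together with Lemma 2, this proves Theorem 1(a) and Corollary 1 for $T\ge D^{4N}$. Smaller values of $T$ are absorbed into $C$.

**Convergence of the policies.** The failure probabilities are summable over $T=2,4,8,\dots$. Almost surely, the preceding conclusions and the value bound of Lemma 2 therefore hold in all late epochs.

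The function $g$ is a maximum of finitely many continuous rational functions, because deterministic stationary deviations suffice. It is thus continuous and semialgebraic. Its zero set is the nonempty set $\mathcal E$ of equilibria.

We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le c|f_1|^\beta$ for some $c,\beta>0$. Hence $\operatorname{dist}(\pi,\mathcal E)\le c\,g(\pi)^\beta$, with constants depending on the game.

In all late epochs $\pi_T\in\Pi_T\subset\Pi_{2T}$, and the rounding of the equilibrium nearest to $\pi_T$ qualifies in epoch $2T$. Therefore
$$\|\pi_{2T}-\pi_T\|_\infty\le\operatorname{dist}(\pi_T,\mathcal E)+\frac1{2T}\le c\,(2T^{-1/4})^\beta+\frac1{2T}.$$
The right side is summable over the epochs, so $\pi_T$ converges. Its limit $\pi_*$ lies in $\mathcal E$ by (11), and $v^j_T\to v^j_{\pi_*}$ by Lemma 2.

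**Convergence of the $Q$-values.** Fix a feasible entry $(s,a^j,\bar a^j)$. It is updated infinitely often, by the block argument of Appendix A. At its successive updates, the joint action is uniform among those consistent with the entry, so the pairs $(r^j,s')$ are i.i.d.

With our step sizes, (1) is the running average of the targets $r^j+\gamma v^j(s')$. Replacing $v^j$ by its limit changes this average by $o(1)$. The strong law of large numbers then gives the limit stated in Theorem 1(b). ∎
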